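\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{{\bf A}}
\newcommand{\z}{{\bf z}}
\newcommand{\NA}{\mathcal{N}({\bf A})}

\begin{document}

\title{On Comparing the Null Space Constants for $\ell_p$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null space constant decides whether $\ell_p$ minimization $(0\le p\le1)$ recovers every $k$-sparse signal. Chen and Gu showed that it increases strictly with $k$, depends continuously on $p$, and almost surely increases strictly with $p$ for a random sensing matrix. This letter gives a simpler proof of the three results. We sort the entries of an arbitrary null vector and bound one ratio directly. Continuity then follows from two explicit inequalities between the constants at different exponents, without extremal vectors or convergent subsequences. As a separate complement, we show that the constant is always attained at a null vector of minimal support.

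\textbf{Keywords:} Sparse recovery, $\ell_p$ minimization, null space constant, modulus of continuity, circuit.
\end{abstract}

\section{Introduction}

Sparse recovery asks for a vector with few nonzero entries that explains the measurements ${\bf y}={\bf Ax}$, where $\A\in\mathbb{R}^{M\times N}$ and $M<N$. A common approach is to solve
\begin{equation}\label{lpmin}
    \min_{\bf x}\ \sum_{i=1}^N|x_i|^p\ \ \textrm{subject to}\ \ {\bf Ax}={\bf y}
\end{equation}
for some $p\in[0,1]$. We use the convention $0^0=0$ throughout, so that for $p=0$ the objective is the number $\|{\bf x}\|_0$ of nonzero entries. The choice $p=1$ gives a convex program, and the exponents in between give non-convex relaxations \cite{Gribonval2007,Foucart2009}. For all these exponents, success is governed by a quantity attached to the null space $\NA$.

\begin{definition}
For $p\in[0,1]$ and a positive integer $k$, the null space constant $\gamma(\ell_p,\A,k)$ is the least $\gamma$ for which
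\begin{equation}\label{nsp}
    \sum_{i\in S}|z_i|^p\le\gamma\sum_{i\notin S}|z_i|^p
\end{equation}
whenever $\z\in\NA$ and $S\subset\{1,\ldots,N\}$ has at most $k$ elements.
\end{definition}

Problem \eqref{lpmin} recovers every $k$-sparse vector uniquely if and only if $\gamma(\ell_p,\A,k)<1$ \cite{Gribonval2007,Foucart2013}. Gribonval and Nielsen \cite{Gribonval2007} proved that the constant does not decrease with $p$. Chen and Gu \cite{Chen2015} added the three properties stated below as Theorems~\ref{thm_k}--\ref{thm_strict}. They first prove, by compactness, that the constant is finite and attained. For continuity they invoke the monotonicity of \cite{Gribonval2007} and treat the two one-sided limits separately, passing to a subsequence of extremal index sets and then to a subsequence of extremal vectors. For random matrices they use the dimensions of the manifolds of matrices of fixed rank.

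This letter proves the same theorems from inequalities that hold for every null vector. Such inequalities pass directly to the supremum, so we never have to follow an extremal vector as $p$ varies. The argument is self-contained, and it gives explicit rates for the growth in $k$ and the continuity in $p$.

\section{Main Contribution}

Recall that $\mathrm{Spark}(\A)$ is the least value of $\|\z\|_0$ over nonzero $\z\in\NA$ \cite{Donoho2003}. We write $\mathrm{Spark}(\A)=L+1$ and consider $1\le k\le L$, since for larger $k$ a sparsest null vector violates \eqref{nsp} for every finite $\gamma$. When $k$ is fixed, we abbreviate $\gamma(\ell_p,\A,k)$ to $\gamma_p$.

Given a nonzero $\z\in\NA$, let $v_1\ge\cdots\ge v_N$ be the magnitudes of its entries, so that $v_{L+1}>0$. The worst set $S$ in \eqref{nsp} holds the $k$ largest magnitudes. Hence
\begin{equation}\label{theta}
    \gamma_p=\sup_{\z\in\NA\setminus\{{\bf 0}\}}\theta_p(\z),\qquad
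    \theta_p(\z)=\frac{v_1^p+\cdots+v_k^p}{v_{k+1}^p+\cdots+v_N^p}.
\end{equation}
The ratio is unchanged by scaling $\z$. Since $\theta_0(\z)=k/(\|\z\|_0-k)$, we have
\begin{equation}\label{gamma0}
    \gamma_0=\frac{k}{L+1-k}.
\end{equation}
Our main tool compares the constants at different exponents.

\begin{lemma}\label{lem}
There is a finite $C>1$, depending only on $\A$, such that for $k\le L$ and $0<p\le q\le1$,
\begin{itemize}
    \item[1)] $\gamma_0\le\gamma_p\le C^p\gamma_0$;
    \item[2)] $\gamma_p\le\gamma_q\le(N\gamma_p)^{q/p-1}\gamma_p$.
\end{itemize}
In particular, all these constants are positive and finite.
\end{lemma}

\begin{proof}
Given in Section~\ref{prf_lem}.
\end{proof}

\begin{remark}
The lower bounds are the monotonicity of \cite{Gribonval2007}. We reprove them by a termwise comparison like the one in \cite[Section~4.1]{Foucart2013}. The closest precedent we know for the upper bound in 1) is due to Wang, Yue and Peng \cite[Theorem~3]{Wang2015}. When $L\ge2k$, they use estimates of restricted isometry type to bound $\gamma_p$ by an expression of the form $D^pk/(k+1)$. As $p\to0$, that expression tends to $\gamma_0$ only if $L=2k$, and they quote continuity from \cite{Chen2015}.
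\end{remark}

The first of the results of Chen and Gu concerns the sparsity level. We obtain it with an explicit gap.

\begin{theorem}\label{thm_k}
For every $p\in[0,1]$ and $2\le k\le L$,
\[
    \gamma(\ell_p,\A,k)\ge\frac{N-k+1}{N-k}\,\gamma(\ell_p,\A,k-1)>\gamma(\ell_p,\A,k-1).
\]
\end{theorem}

\begin{proof}
Given in Section~\ref{prf_k}.
\end{proof}

The other two concern the exponent.

\begin{theorem}\label{thm_cont}
For every $k\le L$, the map $p\mapsto\gamma(\ell_p,\A,k)$ is continuous on $[0,1]$.
\end{theorem}

\begin{proof}
Given in Section~\ref{prf_cont}.
\end{proof}

\begin{remark}
The proof of right-continuity in \cite{Chen2015} takes a limit in the exponent and the vector simultaneously. At $p=0$ this step needs a further argument, because $t^p$ is not jointly continuous at the origin: $e^{-n}\to0$, while $(e^{-n})^{1/n}=e^{-1}$. It can be repaired by semicontinuity. With Lemma~\ref{lem}.1) the step does not arise.
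\end{remark}

\begin{theorem}\label{thm_strict}
\leavevmode
\begin{itemize}
    \item[1)] If $\NA\cap\{0,\pm1\}^N=\{{\bf 0}\}$, then $p\mapsto\gamma(\ell_p,\A,k)$ is strictly increasing on $[0,1]$ for every $k\le L$.
    \item[2)] If $\A$ has independent entries with continuous (that is, atomless) distributions, then almost surely this map is strictly increasing on $[0,1]$ for every $k\le M$.
\end{itemize}
\end{theorem}

\begin{proof}
Given in Section~\ref{prf_strict}.
\end{proof}

\begin{remark}
Part 2) is stated in \cite{Chen2015} for i.i.d.\ entries. The idea of excluding the finitely many sign vectors comes from that paper, and we only shorten its execution.
\end{remark}

We close with a complement that is not used in the proofs of Theorems~\ref{thm_k}--\ref{thm_strict}. A \emph{circuit} is a nonzero null vector whose support is minimal under inclusion. Two circuits with the same support are proportional, since otherwise a nonzero combination of them would have smaller support. Thus there are finitely many circuits up to scaling.

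\begin{theorem}\label{thm_circ}
For every $p\in[0,1]$ and $k\le L$, the constant $\gamma_p$ equals the maximum of $\theta_p$ over the circuits.
\end{theorem}

\begin{proof}
Given in Section~\ref{prf_circ}.
\end{proof}

\begin{remark}
It follows that $\gamma_p$ is the maximum of finitely many smooth functions of $p$, so it is even Lipschitz on $[0,1]$. For $p=1$, Theorem~\ref{thm_circ} is a consequence of the conformal decomposition into circuits \cite{Rockafellar1969}; see \cite{Zhao2018} for the corresponding reduction to simple cycles for incidence matrices. We know of no earlier statement for $0<p<1$. The energy maximized in our proof and its optimality condition are classical \cite{Bjorck1956}.
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem}}\label{prf_lem}

\begin{proof}
Fix a nonzero $\z\in\NA$. Each bound is obtained by estimating $\theta$ at $\z$ and taking the supremum in \eqref{theta}.

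For the lower bounds, scale $\z$ so that $v_k=1$. As the exponent runs through $[0,1]$, the terms of the numerator in \eqref{theta} are non-decreasing and those of the denominator are non-increasing. A term is constant only if $v_i\in\{0,1\}$. Therefore
\begin{equation}\label{mono}
    \theta_s(\z)\le\theta_t(\z)\qquad(0\le s<t\le1),
\end{equation}
with strict inequality unless $\z$ is a multiple of a vector in $\{0,\pm1\}^N$.

For the upper bound in 1), let $\sigma$ be the least singular value among all submatrices $\A_S$ formed by $L$ columns of $\A$. Any $L$ columns are independent, so $\sigma>0$. If $S$ indexes the $L$ largest magnitudes of $\z$, then $\A\z={\bf 0}$ gives
\[
    \sigma v_1\le\|\A_S\z_S\|_2=\|\A_{S^c}\z_{S^c}\|_2\le\sqrt N\,\|\A\|_2\,v_{L+1}.
\]
Put $C=\sqrt N\|\A\|_2/\sigma$. Discarding the terms after $v_{L+1}^p$ in \eqref{theta} and using \eqref{gamma0}, we get
\[
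    \theta_p(\z)\le\frac{k\,v_1^p}{(L+1-k)\,v_{L+1}^p}\le C^p\gamma_0.
\]

For the upper bound in 2), put $r=q/p\ge1$. Any $N$ or fewer nonnegative numbers $b_i$ satisfy the standard comparison of the $\ell_1$ and $\ell_r$ norms,
\[
    \sum b_i^r\le\Big(\sum b_i\Big)^r\le N^{r-1}\sum b_i^r.
\]
Take $b_i=v_i^p$, and apply the left inequality to the numerator of $\theta_q(\z)$ and the right one to its denominator. This yields $\theta_q(\z)\le N^{r-1}\theta_p(\z)^r\le N^{r-1}\gamma_p^r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_k}}\label{prf_k}

\begin{proof}
When $k-1$ is replaced by $k$, the numerator in \eqref{theta} grows and the denominator loses the largest of its $N-k+1$ terms. So for every $\z$ the ratio is multiplied by at least $(N-k+1)/(N-k)$, which proves the first inequality. The second holds because $0<\gamma(\ell_p,\A,k-1)<\infty$ by Lemma~\ref{lem}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_cont}}\label{prf_cont}

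\begin{proof}
Lemma~\ref{lem}.1) gives $\gamma_p\to\gamma_0$ as $p\to0$. For $0<p\le q\le1$, Lemma~\ref{lem}.2) and $\gamma_p\le\gamma_1$ give
\[
    0\le\log\gamma_q-\log\gamma_p\le\frac{q-p}{p}\log(N\gamma_1).
\]
Hence $\log\gamma_p$ is Lipschitz on $[\varepsilon,1]$ for each $\varepsilon\in(0,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_strict}}\label{prf_strict}

\begin{proof}
1) Let $0<p<q\le1$. The function $\theta_p$ is continuous on the unit sphere of $\NA$, so it has a maximizer $\z$ there. The strict form of \eqref{mono} gives $\gamma_p=\theta_p(\z)<\theta_q(\z)\le\gamma_q$. The endpoint then follows from $\gamma_0\le\gamma_{q/2}<\gamma_q$.

2) A vector with independent atomless entries lies in a given hyperplane with probability zero. To see this, choose an entry with nonzero coefficient in the equation of the hyperplane and condition on the others; only one value of that entry satisfies the equation.

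Consequently, the first row of $\A$ is almost surely orthogonal to none of the finitely many nonzero vectors in $\{0,\pm1\}^N$. Likewise, conditioning on any $M-1$ columns shows that each other column almost surely lies outside their span. So almost surely the hypothesis of 1) holds and any $M$ columns are independent, that is, $L=M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_circ}}\label{prf_circ}

\begin{proof}
Let $\gamma$ be the maximum of $\theta_p$ over the circuits, so that $\gamma\le\gamma_p$. Fix $S$ with $\#S\le k$. We prove \eqref{nsp} for all $\z\in\NA$ by induction on $\|\z\|_0$. It holds for ${\bf 0}$ and for circuits. For any other $\z$, with support $T$, choose a circuit ${\bf w}$ supported on a proper subset of $T$. The numbers $u_i=w_i/z_i$ $(i\in T)$ are not all equal.

Let $\lambda$ maximize $\sum_{i,j\in T}\lambda_i\lambda_j|u_i-u_j|^p$ among probability vectors on $T$. Denote the maximum by $E>0$, and put
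\[
    U(t)=\sum_{j\in T}\lambda_j|t-u_j|^p.
\]
Comparing $\lambda$ with $(1-\varepsilon)\lambda+\varepsilon{\bf e}_i$ gives $(1-\varepsilon)^2E+2\varepsilon(1-\varepsilon)U(u_i)\le E$ for $0<\varepsilon<1$, and hence $U(u_i)\le E$ for all $i\in T$. Since $\sum_i\lambda_iU(u_i)=E$, we have $U=E$ on the set $P=\{u_i:\lambda_i>0\}$.

Because $0\le p\le1$, the function $U$ is concave on each closed interval between consecutive points of $P$. It is also non-increasing on $(-\infty,\min P]$ and non-decreasing on $[\max P,\infty)$. Thus $U\ge E$ everywhere, and so $U(u_i)=E$ for every $i\in T$. Multiplying by $|z_i|^p/E$, we obtain
\begin{equation}\label{decomp}
    |z_i|^p=\sum_{j\in T}\frac{\lambda_j}{E}\,|w_i-u_jz_i|^p.
\end{equation}
This also holds for $i\notin T$, where both sides vanish. Each ${\bf w}-u_j\z$ is a null vector supported in $T\setminus\{j\}$, so it satisfies \eqref{nsp} by induction. By \eqref{decomp}, adding these inequalities with weights $\lambda_j/E$ gives \eqref{nsp} for $\z$.
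\end{proof}

\section{Conclusion}

The three theorems of Chen and Gu follow from direct estimates of one ratio of sorted magnitudes. Continuity at $p>0$ is a comparison of two norms, and continuity at $p=0$ reflects the fact that the $L+1$ largest magnitudes of a null vector are uniformly comparable. Separately, the null space constant is a finite maximum over circuits for every $p\in[0,1]$. The proof of this last fact uses the order of the real line, and future work could ask for which exponents it remains true for complex sensing matrices.

\end{document}
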